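# How Much to Randomize? Minimax Optimality with Few Assignments under Permutation Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many treatment assignments a designer needs to randomize over. Under permutation invariance, complete randomization is minimax optimal, but it uses exponentially many assignments. I determine the minimax risk when only $N$ are allowed, in finite samples and with heterogeneous treatment effects. First, for every convex permutation-invariant class, the minimax risk of the difference in means is that of complete randomization plus the worst case of an explicit squared norm of the conditional means, up to constants depending only on the treated fraction. The same formula holds for the $(1-\alpha)$-quantile of the risk, $\alpha\le1/2$, with $\alpha N$ in place of $N$. A single list of $N$ assignments attains it for all classes and all these quantiles. Second, if the class is symmetric in the two arms, no other linear estimator or allocation lowers the minimax expected risk by more than an absolute constant factor. For two families of moment restrictions, under divisibility conditions, I find the exact optimum.

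KEYWORDS: Experimental design, permutation invariance, restricted randomization, minimax risk

JEL classification codes: C13, C44, C90

## 1 Introduction

This paper characterizes the best experimental designs that use at most $N$ assignment vectors. Bai (2020), following Wu (1981), Li (1983) and Hooper (1989), shows that complete randomization is minimax optimal whenever the class of distributions is invariant to all permutations of the units. His result covers the expectation of the risk as well as its quantiles. It explains why to randomize, but not how much. The distinction matters when the assignment is drawn in a public lottery from a published list, or by a program with a short seed, or from the few assignments that survive other constraints.

My first main result gives the minimax risk, up to constants, for every $N$ and every convex permutation-invariant class. The cost of using only $N$ assignments is governed by one norm of the conditional means, a weighted sum of their sorted absolute values. For the $(1-\alpha)$-quantile, the list acts as if it had only $\alpha N$ entries. The optimal list does not depend on the class or the objective: it can be drawn by complete randomization and then revealed to nature. The main difficulty is to show that no list, however well tailored to the class, does substantially better.

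My second main result lets the designer also choose the linear estimator and the number of treated units, separately for each entry of the list. If the class is symmetric in the two arms, this freedom is worth at most a constant factor. I then solve two problems exactly. Under variance bounds, the optimal allocation is a Neyman allocation that depends on $N$. Under heavy-tailed moment bounds, the optimal list is a full factorial.

The closest earlier results concern the two extremes of $N$, or particular classes. Kallus (2021) expresses the worst-case risk over an ellipsoid as a largest eigenvalue, and shows that over a ball a single partition loses a factor of $n-1$. Wynn (1977) shows that $O(n^2)$ samples can reproduce the second-order inclusion probabilities of any design. Nordin and Schultzberg (2022) show that the worst list of a given size deteriorates as the size falls, and they propose judging a list by the correlations among its assignments. Remark 2.2 shows that uncorrelated assignments can nonetheless be far from minimax. For estimating a population mean, the number of random bits needed is studied by Canetti et al. (1995) for bounded outcomes and by Heinrich et al. (2004) for $L_p$ balls. To my knowledge, no earlier result covers all convex invariant classes.

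Sections 2 and 3 treat randomization schemes and estimation schemes, and Section 4 lists what remains open. The proofs are in Appendices A and B.

## 2 Optimal Randomization Scheme

There are $n$ independent units, and all statements are conditional on covariates. The potential outcomes are
$$Y_i(a)=\mu_a+m_{ai}+\epsilon_i(a),\qquad a\in\{0,1\},$$
where $\epsilon_i(a)$ has mean zero and variance $v_{ai}$. The parameter of interest is $\mu_1-\mu_0$, the vector $\mu\in\mathbb R^2$ is unrestricted, and the loss is squared error. Only two moments matter for linear estimators, so I call $s=(m_0,m_1,v_0,v_1)\in\mathbb R^{4n}$ the state.

**Assumption 2.1.** The set $S$ of states is nonempty, bounded, convex, and invariant to all permutations of the units.

Convexity is without loss of generality for the expected risk, which is convex in $s$.

Fix $n_0,n_1\ge1$ with $n_0+n_1=n$, and let $\kappa=\max\{n/n_0,n/n_1\}$. An assignment is a set $T$ of $n_1$ treated units. Let $\omega_T\in\mathbb R^n$ equal $n/n_1$ on $T$ and $-n/n_0$ elsewhere, so the difference in means is $\langle\omega_T,Y\rangle/n$. With bars denoting averages over units, define
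$$\Delta(s)=\bar m_1-\bar m_0,\qquad u(s)=\frac{n_0}{n}(m_1-\bar m_1\mathbf 1)+\frac{n_1}{n}(m_0-\bar m_0\mathbf 1).$$
The risk given $T$ is $r(T;s)=b(T;s)^2+\nu(T;s)$, where
$$b(T;s)=\Delta(s)+\frac{\langle\omega_T,u(s)\rangle}{n},\qquad \nu(T;s)=\sum_{i\in T}\frac{v_{1i}}{n_1^2}+\sum_{i\notin T}\frac{v_{0i}}{n_0^2}.\tag{1}$$

A randomization scheme is a distribution $\mathbf G$ of $T$. Complete randomization $\mathbf H$ is the uniform distribution. Let $\Phi_N$ be the set of schemes with at most $N$ support points, whose probabilities may be unequal. The objective $f$ is either the expectation $E$ or the quantile $Q_\alpha(r)=\inf\{x:P\{r>x\}\le\alpha\}$. Define
$$R(\mathbf G,f)=\sup_{s\in S}f(r(T;s))\ \text{ for }T\sim\mathbf G,\qquad R_N(f)=\inf_{\mathbf G\in\Phi_N}R(\mathbf G,f).$$
Thus nature knows the list, but not which entry will be drawn. Let $R_\infty(f)=R(\mathbf H,f)$. Theorem 2.1 of Bai (2020) gives $R(\mathbf G,f)\ge R_\infty(f)$ for every $\mathbf G$.

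For $x\in\mathbb R^n$, let $x_1^*\ge\dots\ge x_n^*$ be its sorted absolute values. For $t>0$, define
$$\|x\|_{(t)}=\frac1n\sum_{i=1}^n x_i^*\min\Big\{1,\sqrt{\frac{\log(en/i)}{t}}\Big\},\qquad B(t)=\sup_{s\in S}\|u(s)\|_{(t)}^2 .$$
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\kappa$. For balanced experiments they are absolute.

**Theorem 2.1.** *For all $n_0,n_1,N\ge1$, there is $\mathbf G_N\in\Phi_N$ such that, for every $S$ satisfying Assumption 2.1 and every $\alpha\in(0,1/2]$,*
$$R_N(E)\asymp R(\mathbf G_N,E)\asymp R_\infty(E)+B(N),$$
$$R_N(Q_\alpha)\asymp R(\mathbf G_N,Q_\alpha)\asymp R_\infty(Q_\alpha)+B(\alpha N).$$
*The empirical distribution of $N$ independent draws from $\mathbf H$ is such a $\mathbf G_N$ with probability at least $1-1/(50nN)$.*

**Remark 2.1.** For $t\ge1$ we have $B(1)/t\le B(t)\le B(1)\log(en)/t$. Hence, for every class,
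$$R_\infty(E)+\frac{R_1(E)}{N}\lesssim R_N(E)\lesssim R_\infty(E)+\frac{R_1(E)\log(en)}{N}.$$
The proof also evaluates the benchmark for quantiles. Let $\Gamma(x,t)=\inf\{\|x'\|_1+t\|x''\|_2:x=x'+x''\}$ and $\bar\nu=\bar v_0/n_0+\bar v_1/n_1$. Then
$$R_\infty(Q_\alpha)\asymp\sup_{s\in S}\Big\{\Delta^2+\bar\nu+n^{-2}\Gamma\big(u,\sqrt{\log(e/\alpha)}\big)^2\Big\}.\tag{2}$$
■

**Example 2.1** (Bounded Means). Let $S$ be defined by $\bar m_a=0$, $|m_{ai}|\le K$ and $v_{ai}\le\sigma^2$. Then
$$R_N(E)\asymp\frac{\sigma^2}{n}+\frac{K^2}{\min\{N,n\}},\qquad R_N(Q_\alpha)\asymp\frac{\sigma^2}{n}+K^2\min\Big\{1,\frac{\log(1/\alpha)}{n}+\frac1{\alpha N}\Big\}.$$
This case parallels the sampling bounds of Canetti et al. (1995). ■

**Example 2.2** (Hidden Subgroup). Suppose an unknown set of $k\le n/2$ units has both potential outcomes shifted by $K$, and $v_{ai}\le\sigma^2$. Then
$$R_N(E)\asymp\frac{\sigma^2}{n}+\frac{K^2k}{n^2}+\frac{K^2k^2}{n^2}\min\Big\{1,\frac{\log(en/k)}{N}\Big\}.$$
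The first $\log(en/k)$ assignments gain at most a constant factor, however they are chosen. ■

**Remark 2.2.** Orthogonal assignments need not be good. Let $N+1$ be a power of two, and split the units into $N+1$ groups of size $k\ge N$. Assign whole groups according to the $N$ nonconstant rows of a normalized Hadamard matrix. The vectors $\omega_T$ are then orthogonal. But if the hidden subgroup in Example 2.2 is one of the groups, every assignment has bias $\pm2Kk/n$. With $\sigma=0$, this list is worse than the optimum by a factor of order $N/\log(eN)$. ■

**Remark 2.3.** The lower bound comes from two strategies for nature. If many units are treated alike across the list, nature gives them the largest means. Otherwise the units split into large groups within which no two are treated alike. Nature then ranks the units in each group by a random combination of their $N$ treatment indicators, plus noise, and arranges the means in that order. The first strategy accounts for the leading terms of $\|u\|_{(N)}$ and the second for the rest. ■

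## 3 Optimal Estimation Scheme

An estimation scheme is a distribution of pairs $(T,\beta)$, where $T$ has any size and the estimator is $\langle\beta,Y\rangle$. Let $V_N$ be the infimum, over schemes in which $T$ takes at most $N$ values, of the worst-case expected loss over $(\mu,s)\in\mathbb R^2\times S$. By Jensen's inequality, $\beta$ may be taken to be a function of $T$. Since $\mu$ is unrestricted, finite risk requires
$$\sum_{i\in T}\beta_i=1,\qquad\sum_{i\notin T}\beta_i=-1.\tag{3}$$

**Assumption 3.1.** If $(m_0,m_1,v_0,v_1)\in S$, then $(m_1,m_0,v_1,v_0)\in S$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1 hold and $n$ is even. Compute $\mathbf G_N$, $R_\infty$ and $B$ with $n_0=n_1$. Then, with absolute constants,*
$$V_N\asymp R(\mathbf G_N,E)\asymp R_\infty(E)+B(N).$$

The next two theorems give exact solutions. The first allows the two arms to differ.

**Theorem 3.2.** *Let $S$ be defined by $\bar m_a=0$, $\frac1n\sum_i m_{ai}^2\le K_a^2$ and $v_{ai}\le\sigma_a^2$. Then*
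$$V_N\ge\min_{n_0+n_1=n}\Big\{\frac{\sigma_0^2+nK_0^2/N}{n_0}+\frac{\sigma_1^2+nK_1^2/N}{n_1}\Big\}-\frac{(K_1-K_0)^2}{N}.\tag{4}$$
*Suppose that, for a minimizing $n_1$, there are $N$ sets of size $n_1$ whose pairwise intersections all have size $n_1^2/n$. Then equality holds, and it is attained by drawing one of these sets uniformly and using the difference in means.*

**Remark 3.1.** Apart from integer constraints, the minimizer has $n_a$ proportional to $(\sigma_a^2+nK_a^2/N)^{1/2}$. This is the allocation of Neyman (1934), with the dispersion of the means inflated by $n/N$. The required sets exist if $n_1/n=i/j$ and $j^N$ divides $n$, by a factorial construction. They also exist if $n_1=n/2$, $N<n$, and there is a Hadamard matrix of order $n$. ■

Let $\chi_1,\chi_2,\dots$ denote independent uniform signs.

**Theorem 3.3.** *Let $1<\gamma\le3/2$ and $q=\gamma/(\gamma-1)$. Let $S$ be defined by $\bar m_a=0$, $\min_{t}\frac1n\sum_i|m_{ai}-t|^\gamma\le K^\gamma$ and $v_{ai}\le\sigma^2$. If $2^N$ divides $n$, then*
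$$V_N=\frac{4\sigma^2}{n}+4K^2\Big(E\Big|\frac{\chi_1+\dots+\chi_N}{N}\Big|^q\Big)^{2/q}.\tag{5}$$
*An optimal scheme splits the units into $2^N$ equal cells labeled by $\{0,1\}^N$, draws $j$ uniformly from $\{1,\dots,N\}$, treats the cells whose $j$th digit is one, and uses the difference in means.*

## 4 Conclusion

Under complete permutation invariance, one norm determines the cost of limiting randomization, and one list of assignments is optimal up to constants for all convex classes and all upper quantiles. The general results have limits. I have not found their best constants, and the constants in Theorem 2.1 deteriorate as the treated fraction approaches zero or one. Nonlinear estimators, and invariance under smaller groups such as permutations within blocks, are not covered.

## Appendix A Proofs of Main Results

Let $D(u)$ be the convex hull of the vectors obtained from $u$ by permuting coordinates and changing signs. It contains every $x$ with $x_i^*\le u_i^*$ for all $i$.

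### A.1 Proof of Theorem 2.1

Fix $s\in S$ and write $u=u(s)$. The map $u(\cdot)$ is linear and commutes with permutations, while $\Delta(\cdot)$ is linear and invariant. By Lemma B.1 and (1), for each $x\in D(u)$ there are therefore $s',s''\in S$ with
$$\langle\omega_T,x\rangle=8n\big(b(T;s')-b(T;s'')\big)\quad\text{for all }T.\tag{6}$$

*Step 1: combining states.* I claim that for each integer $L\ge1$ there is a constant $C_L$ with the following property. If $\mathbf G$ is any scheme, $\eta=R(\mathbf G,Q_\alpha)^{1/2}$, and $x^1,\dots,x^L\in D(u)$, then
$$\mathbf G\Big\{\max_{l}|\langle\omega_T,x^l\rangle|>C_Ln\eta\Big\}\le\frac{4\alpha}3.\tag{7}$$
By (6), there are states $s_1,\dots,s_{2L}$ such that the maximum in (7) is at most $16n\max_k|b(T;s_k)|$.

Let $\lambda$ be uniform on the probability simplex in $\mathbb R^{2L}$. There is $\delta=\delta(L)>0$ such that $P\{|\langle\lambda,z\rangle|\ge\delta\|z\|_\infty\}\ge3/4$ for all $z$. Otherwise compactness would give $z\ne0$ with $P\{\langle\lambda,z\rangle=0\}\ge1/4$, which is impossible.

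Each mixture $\sum_k\lambda_ks_k$ lies in $S$, so its bias exceeds $\eta$ in absolute value with $\mathbf G$-probability at most $\alpha$. Since $b$ is linear in the state, Fubini's theorem gives $\frac34\mathbf G\{\max_k|b(T;s_k)|>\eta/\delta\}\le\alpha$. This proves (7) with $C_L=16/\delta$.

*Step 2: lower bounds.* Since $R_N(f)\ge R_\infty(f)$, only the terms involving $B$ need proof. Let $\mathbf G\in\Phi_N$ have atoms $T_j$ with probabilities $p_j$. Form a list in which $T_j$ appears $\lfloor8Np_j\rfloor$ times. It has at least $7N$ entries, and the assignments appearing in any $h$ entries have total probability at least $h/(8N)$.

For the expectation, apply Lemma B.2(a) to the matrix whose rows are $\omega_T$ for $N$ of the entries. Each row has $\ell_1$ norm $2n$. We obtain $x\in D(u)$ with $E\langle\omega_T,x\rangle^2\gtrsim n^2\|u\|_{(N)}^2$. By (6), the left side is at most $(16n)^2R(\mathbf G,E)$. Taking the supremum over $s$ gives $R(\mathbf G,E)\gtrsim B(N)$.

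For the quantile, take $M=\lceil12\alpha N\rceil\le6N$ entries. Say that $x$ covers an entry $T$ if $|\langle\omega_T,x\rangle|\ge cn\|u\|_{(M)}$, with $c$ from Lemma B.2. Because $\|u\|_{(t)}$ is nonincreasing in $t$, Lemma B.2(b) shows that in any subset of these entries, a fraction $1/(12\kappa^2)$ is covered by a single $x\in D(u)$.

Apply this repeatedly to the uncovered entries. After $L=L(\kappa)$ rounds, at least $0.9M$ entries are covered. Their probability is at least $0.9M/(8N)\ge1.35\alpha>4\alpha/3$. So (7) forces $c\|u\|_{(M)}\le C_L\eta$. Finally, $M\le13\max\{1,\alpha N\}$ and $\|u\|_{(t)}$ is constant for $t\le1$, so $\|u\|_{(\alpha N)}\le\sqrt{13}\|u\|_{(M)}$. Thus $R(\mathbf G,Q_\alpha)\gtrsim B(\alpha N)$.

*Step 3: the benchmark.* The average of $s$ over all permutations lies in $S$ and has risk $\Delta^2+\bar\nu$ for every $T$. Also, $\langle\omega_T,u\rangle$ has mean zero and variance $n^3\|u\|_2^2/((n-1)n_0n_1)$ under $\mathbf H$. Hence
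$$\Delta^2+\bar\nu\le R_\infty(f),\qquad\|u\|_2^2\le n^2R_\infty(E).\tag{8}$$

For quantiles I use the theorem of Montgomery-Smith (1990). It states that there is an absolute $c_0\ge1$ such that, for all $z\neq0$ and $t>0$,
$$P\Big\{\sum_i\chi_iz_i>\Gamma(z,t)/c_0\Big\}\ge c_0^{-1}e^{-c_0t^2}.$$
Assume $u\ne0$. Take $t^2=\log(1/\alpha)/c_0$ and $L=\lceil3c_0\rceil$. Obtain $x^1,\dots,x^L$ from $u$ by independent random sign changes.

All entries of $\omega_T$ have absolute value at least one, and $\Gamma(z,t)$ is nondecreasing in each $|z_i|$. So for each $T$, the event $\max_l|\langle\omega_T,x^l\rangle|>\Gamma(u,t)/c_0$ has probability at least $1-e^{-3\alpha}>4\alpha/3$. For some realization of the signs, it therefore has $\mathbf H$-probability above $4\alpha/3$. Apply (7) with $\mathbf G=\mathbf H$, and use $\log(e/\alpha)\le3c_0t^2$, to get
$$\Gamma\big(u,\sqrt{\log(e/\alpha)}\big)^2\le3c_0\Gamma(u,t)^2\lesssim n^2R_\infty(Q_\alpha).\tag{9}$$

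*Step 4: upper bounds.* Let $\mathbf G_N$ be the empirical distribution of a list $T_1,\dots,T_N$ satisfying Lemma B.3. That property involves neither $S$ nor $\alpha$. Since $\nu(T;s)\le\kappa\bar\nu$ and $\kappa\ge2$, (8) gives
$$r(T;s)\le\kappa(\Delta^2+\bar\nu)+\frac{2\langle\omega_T,u\rangle^2}{n^2}\le\kappa R_\infty(f)+\frac{2\langle\omega_T,u\rangle^2}{n^2}.\tag{10}$$
Lemma B.3 with $k=N$, together with (8), now gives $R(\mathbf G_N,E)\lesssim R_\infty(E)+B(N)$.

Under $\mathbf G_N$, the quantile $Q_\alpha$ is the $k$th largest risk on the list, where $k=\lfloor\alpha N\rfloor+1$. Write $u=u'+u''$ with $|u_i''|\le|u_i|$ for all $i$. This restriction does not change the infimum defining $\Gamma$. Use $|\langle\omega_T,u'\rangle|\le\kappa\|u'\|_1$, and apply Lemma B.3 to the $k$ largest values of $|\langle\omega_{T_j},u''\rangle|$. Since $k>\alpha N$, the $k$th largest value of $|\langle\omega_{T_j},u\rangle|$ is
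$$\lesssim\Gamma\big(u,\sqrt{\log(e/\alpha)}\big)+n\|u\|_{(\alpha N)}.$$
With (9) and (10), this gives $R(\mathbf G_N,Q_\alpha)\lesssim R_\infty(Q_\alpha)+B(\alpha N)$.

Letting $N\to\infty$ in the last display and using the first inequality in (10) gives the upper bound in (2). The lower bound in (2) follows from (8) and (9). ■

### A.2 Proof of Theorem 3.1

Clearly $V_N\le R(\mathbf G_N,E)$. By Theorem 2.1, it suffices to show $V_N\ge R_\infty(E)$ and $V_N\gtrsim B(N)$.

Fix $s$ and a pair $(T,\beta)$ satisfying (3), with $|T|=k$. Average its risk over all permutations of $s$. The result is convex in $\beta$ and invariant to permuting $\beta$ within $T$ and within its complement. It is therefore smallest at the difference in means, where Neyman's variance formula gives
$$\Delta^2+\frac{\mathrm{var}(m_1)+\bar v_1}{k}+\frac{\mathrm{var}(m_0)+\bar v_0}{n-k}-\frac{\mathrm{var}(m_1-m_0)}{n}.$$
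Here $\mathrm{var}$ is the variance across units with divisor $n-1$. Average this with its value at the state with the arms exchanged. The result is smallest at $k=n/2$, where it equals the expected risk of $\mathbf H$ at $s$. Averaging over $(T,\beta)$ and taking the supremum over $s$ proves $V_N\ge R_\infty(E)$.

Next, the midpoint of $s$ and the exchanged state lies in $S$. It has $m_0=m_1$ and the same $u$. On the convex hull of its permutations, the bias of $(T,\beta)$ is $\langle\beta,u(\cdot)\rangle$, because $\beta\perp\mathbf 1$. So (6) holds with $n\beta$ in place of $\omega_T$. By (3), $\|n\beta\|_1\ge2n$. The argument for the expectation in Step 2 of Section A.1 now applies unchanged and gives $V_N\gtrsim B(N)$. ■

### A.3 Proof of Theorem 3.2

The expression minimized in (4), including its last term, equals
$$\frac{\sigma_0^2}{n_0}+\frac{\sigma_1^2}{n_1}+\frac{W(n_1)}{N},\qquad W(n_1)=\frac{(n_0K_1+n_1K_0)^2}{n_0n_1}.$$

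Take any scheme satisfying (3), and let $n_1=|T|$, which may be random. Set $v_{ai}=\sigma_a^2$. By Cauchy–Schwarz, the variance given $T$ is at least $\sigma_0^2/n_0+\sigma_1^2/n_1$.

Set $m_a=\sqrt nK_az$ for a unit vector $z\perp\mathbf 1$. The bias is $\sqrt n\langle y_T,z\rangle$, where $y_T$ is the projection onto $\mathbf 1^\perp$ of the vector with entries $K_1\beta_i$ on $T$ and $K_0\beta_i$ elsewhere. By (3),
$$n\|y_T\|_2^2\ge n\langle y_T,\omega_T\rangle^2/\|\omega_T\|_2^2=W(n_1).$$
The matrix $E[y_Ty_T']$ has rank at most $N$, so its largest eigenvalue is at least its trace divided by $N$. Taking $z$ to be a leading eigenvector in $\mathbf 1^\perp$ proves (4).

Under the intersection condition, the $N$ vectors $\omega_T$ are orthogonal, with squared norm $n^3/(n_0n_1)$. Every state has $\Delta=0$ and $\|u\|_2\le(n_0K_1+n_1K_0)/\sqrt n$. Bessel's inequality gives $Eb^2\le W(n_1)/N$, so the bound is attained. ■

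### A.4 Proof of Theorem 3.3

Take any scheme with atoms $(T_j,\beta_j)$ satisfying (3) and probabilities $p_j\ge0$, $1\le j\le N$. With $v_{ai}=\sigma^2$, the variance term is at least $4\sigma^2/n$, because $\|\beta_j\|_1\ge2$.

Let $m_0=m_1=x-\bar x\mathbf 1$, where $\frac1n\sum_i|x_i|^\gamma\le K^\gamma$. For any signs $\chi_j$, the root mean squared bias is at least $\sum_jp_j\chi_j\langle\beta_j,x\rangle$. By Hölder duality, the supremum of this over $x$ is
$$K\Big(\frac1n\sum_i\Big|\sum_j\chi_jp_jn\beta_{ji}\Big|^q\Big)^{1/q}.$$

Let $g(z)=E|\sum_j\chi_jz_j|^q$. This function is convex, invariant to permutations and sign changes, and nondecreasing in each $|z_j|$. The average over signs of the expression in parentheses is therefore
$$\frac1n\sum_ig\big((p_jn|\beta_{ji}|)_j\big)\ge g\big((p_j\|\beta_j\|_1)_j\big)\ge g\big((2p_j)_j\big)\ge g(2/N,\dots,2/N).$$
This proves the lower bound in (5).

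For the upper bound, every state has $\Delta=0$ and $u=x-\bar x\mathbf 1$ for some $x$ as above. Under the factorial scheme, the root mean squared bias is
$$\sup_{\|z\|_2=1}\frac{1}{n\sqrt N}\Big\langle\sum_jz_j\omega_{T_j},x\Big\rangle\le\frac{2K}{\sqrt N}\sup_{\|z\|_2=1}g(z)^{1/q}.$$
The inequality is Hölder's, together with the fact that each sign pattern occurs in equally many units. For $q\ge3$, the maximum of $g$ on the unit sphere is attained at $z_j\equiv N^{-1/2}$ (Eaton, 1970; Komorowski, 1988). The variance term is at most $4\sigma^2/n$, so (5) is attained. ■

## Appendix B Auxiliary Results

By concavity of the square root and $k!\ge(k/e)^k$, for integers $1\le k\le n$,
$$\sum_{i\le k}\sqrt{\log(en/i)}\le k\sqrt{2\log(en/k)}.\tag{11}$$

**Lemma B.1.** *Let $u\perp\mathbf 1$, and let $P$ be the convex hull of the permutations of $u$. If $x\in D(u)$, then $x-\bar x\mathbf 1\in8(P-P)$.*

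*Proof of Lemma B.1.* Write $y_{(1)}\ge\dots\ge y_{(n)}$ for the sorted entries of $y$, and let $d_i(y)=y_{(i)}-y_{(n+1-i)}$. By the rearrangement inequality, the support function of $P-P$ is $h(y)=\sum_{i\le n/2}d_i(u)d_i(y)$. It suffices to show $\sum_iu_i^*y_i^*\le8h(y)$ for $y\perp\mathbf 1$.

Let $\tilde u$ and $\tilde y$ be $u$ and $y$ centered at their medians. For $i\le\lceil n/2\rceil$, the interval $[y_{(n+1-i)},y_{(i)}]$ contains the median and all but at most $2(i-1)$ entries. Hence $\tilde y^*_{2i-1}\le d_i(y)$, and likewise for $u$. So $\sum_i\tilde u_i^*\tilde y_i^*\le2h(y)$.

The vector $u$ is $\tilde u$ minus the average of the permutations of $\tilde u$. Any permutation-invariant seminorm of $u$ is therefore at most twice that of $\tilde u$, and the same holds for $y$. Applying this twice gives $\sum_iu_i^*y_i^*\le4\sum_i\tilde u_i^*\tilde y_i^*$. ■

The next lemma is the main step. Its use of Gaussian integration by parts follows the standard proof of the Sudakov–Fernique inequality; see Chatterjee (2005).

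**Lemma B.2.** *There is an absolute constant $c>0$ such that the following hold for every $M\times n$ matrix $A$ and every $u\in\mathbb R^n$.*

*(a) If every row of $A$ has $\ell_1$ norm at least $2n$, then some $x\in D(u)$ satisfies $\|Ax\|_2\ge c\sqrt M\,n\|u\|_{(M)}$.*

*(b) If $1\le|A_{ji}|\le\kappa$ for all $j,i$, then some $x\in D(u)$ satisfies $|(Ax)_j|\ge cn\|u\|_{(M)}$ for at least $M/(12\kappa^2)$ indices $j$.*

*Proof of Lemma B.2.* Assume $u\ne0$. All implicit constants in this proof are absolute.

*Step 1: normalization.* Let $A_i$ be the $i$th column and $\rho_i=\|A_i\|_2/\sqrt M$. I reduce to the case $\rho_i\equiv1$.

In (b), divide each column by $\rho_i\ge1$. The entries remain bounded by $\kappa$, which is all that is used below. A vector $x\in D(u)$ for the new matrix gives the vector $(x_i/\rho_i)_i\in D(u)$ for the old one.

In (a), $\sum_i\rho_i\ge M^{-1}\sum_{j,i}|A_{ji}|\ge2n$, so $\sum_i\lfloor\rho_i\rfloor\ge n$. Form a matrix $\tilde A$ with $n$ columns, using $A_i/\rho_i$ at most $\lfloor\rho_i\rfloor$ times. For $\tilde x\in D(u)$ we have $\tilde A\tilde x=Ax$, where $x_i$ is the sum of $\tilde x$ over the copies of column $i$, divided by $\rho_i$, and $x_i=0$ if there are no copies. Each $|x_i|$ is at most the largest $|\tilde x_k|$ among those copies. So $x^*\le\tilde x^*$ entrywise, and $x\in D(u)$.

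Call $i$ and $i'$ *close* if $\langle A_i,A_{i'}\rangle>M/2$. Each index is close to itself. Let $d$ be the largest number of indices close to a single index, and put
$$U_1=\sum_{i\le d}u_i^*,\qquad U_2=\frac1{\sqrt M}\sum_{i>d}u_i^*\sqrt{\log(en/i)}.$$
Then $n\|u\|_{(M)}\le U_1+U_2$, and $n\|u\|_{(M)}\le2U_1$ if $d>n/2$. It suffices to prove both claims with $U_1$ in place of $n\|u\|_{(M)}$, and also with $U_2$ when $d\le n/2$ and $U_2>0$.

*Step 2: the term $U_1$.* Let $i_0$ have $d$ close indices. Let $x$ take the values $u_1^*,\dots,u_d^*$ on them and zero elsewhere. Then $\langle A_{i_0},Ax\rangle\ge MU_1/2$, so $\|Ax\|_2^2\ge MU_1^2/4$. In (b), we also have $|(Ax)_j|\le\kappa U_1$ for all $j$. Hence $(Ax)_j^2\ge U_1^2/8$ for at least $M/(8\kappa^2)$ indices.

*Step 3: separated groups.* Let $\ell=\lfloor n/d\rfloor\ge2$. The theorem of Hajnal and Szemerédi (1970) states that a graph of maximum degree less than $d$ can be partitioned into $d$ independent sets whose sizes differ by at most one. So there are $d$ disjoint groups of exactly $\ell$ indices such that
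$$\|A_i-A_{i'}\|_2^2\ge M\quad\text{for distinct }i,i'\text{ in the same group.}\tag{12}$$

Let $\mathcal X$ consist of the vectors that vanish outside the groups and, on each group, are a permutation of $(u_d^*,u_{2d}^*,\dots,u^*_{\lfloor\ell/2\rfloor d},0,\dots,0)$. Then $\mathcal X\subseteq D(u)$. Define
$$F(y)=\max_{x\in\mathcal X}\langle x,y\rangle,\qquad w=EF(\xi),\qquad\xi\sim\mathcal N(0,I_n).$$

For $k\le\ell/2$, the sum of the $k$ largest of $\ell$ standard normals is at least the sum of the maxima over $k$ disjoint sets of size $\lfloor\ell/k\rfloor\ge2$. Its expectation is thus $\gtrsim k\sqrt{\log(e\ell/k)}$. By (11) and summation by parts,
$$w\gtrsim d\sum_{k\le\ell/2}u^*_{kd}\sqrt{\log(e\ell/k)}\ge\frac d3\sum_{k\le\ell}u^*_{kd}\sqrt{\log(e\ell/k)}\gtrsim\sqrt M\,U_2.\tag{13}$$
The second inequality holds because the terms are nonincreasing. The third holds because $kd<i\le\min\{(k+1)d,n\}$ implies $u_i^*\le u_{kd}^*$ and $\log(en/i)\le2\log(e\ell/k)$.

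*Step 4: noisy ranking.* Let $x(y)\in\mathcal X$ be ordered like $y$ within each group, so that $x(y)=\nabla F(y)$ almost everywhere. Put $\psi(y)=Ex(y+\xi)\in D(u)$. This is a smooth gradient field, with bounded symmetric Jacobian $J(y)=E[x(y+\xi)\xi']$.

The entry $J_{ii'}$ vanishes unless $i$ and $i'$ lie in the same group. It is nonpositive for $i\ne i'$, since raising $y_{i'}$ cannot raise $x_i(y)$. Also $J\mathbf 1=0$, since adding a constant to $y$ does not change $x(y)$. Therefore, for every $z\in\mathbb R^n$,
$$z'Jz=\sum_{i<i'}|J_{ii'}|(z_i-z_{i'})^2,\qquad2\sum_{i<i'}|J_{ii'}|=\operatorname{tr}J(y)=E\langle x(y+\xi),\xi\rangle\le w.\tag{14}$$

Let $g\sim\mathcal N(0,I_M)$ be independent of $\xi$. Set $y=A'g/\sqrt M$ and $h(g)=A\psi(y)$. By (14),
$$\partial_jh_j(g)=\frac1{\sqrt M}\sum_{i<i'}|J_{ii'}(y)|(A_{ji}-A_{ji'})^2\ge0.\tag{15}$$
Gaussian integration by parts and (12) give
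$$Z:=E\langle g,h(g)\rangle=E\sum_j\partial_jh_j(g)\ge\frac{\sqrt M}2E\operatorname{tr}J(y).$$
Since $F$ is convex and $Ey=0$,
$$w\le EF(y+\xi)=E\langle\psi(y),y\rangle+E\operatorname{tr}J(y)\le\frac{3Z}{\sqrt M}.\tag{16}$$
By Cauchy–Schwarz, $E\|h(g)\|_2^2\ge Z^2/M\ge w^2/9$. With (13), some realization of $\psi(y)$ proves (a) for $U_2$.

For (b), put $\theta=w/\sqrt M$. By (14) and (15), $0\le\partial_jh_j\le2\kappa^2\theta$ everywhere. Condition on all coordinates of $g$ except $g_j$. Since $h_j$ is nondecreasing in $g_j$ and the normal density is below $1/2$, a change of variables gives
$$E\big[\partial_jh_j\,I\{|h_j|\le\theta/6\}\big]\le\theta/6.$$
Combining this with (16),
$$\frac\theta3\le\frac1M\sum_jE\partial_jh_j\le\frac\theta6+\frac{2\kappa^2\theta}{M}\sum_jP\{|h_j|>\theta/6\}.$$
So for some $g$, at least $M/(12\kappa^2)$ indices satisfy $|h_j(g)|>\theta/6$. By (13), $\theta\gtrsim U_2$. ■

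The last lemma is a standard argument of Chevet type; compare Adamczak et al. (2012).

**Lemma B.3.** *Let $T_1,\dots,T_N$ be independent draws from $\mathbf H$. With probability at least $1-1/(50nN)$, for all $x\in\mathbb R^n$ and all $\mathcal J\subseteq\{1,\dots,N\}$ of size $k\ge1$,*
$$\Big(\frac1k\sum_{j\in\mathcal J}\langle\omega_{T_j},x\rangle^2\Big)^{1/2}\lesssim\sqrt{\log(eN/k)}\,\|x\|_2+n\|x\|_{(k)}.$$

*Proof of Lemma B.3.* Generate $T$ as the indices of the $n_1$ largest of $n$ independent uniform variables $\zeta_i$ on $[0,1]$. For $x\perp\mathbf 1$, the means of uniform order statistics give
$$E[\langle\zeta,x\rangle\mid T]=\frac{n}{2(n+1)}\sum_{i\in T}x_i .$$
So $\langle\omega_T,x\rangle$ is this conditional expectation times a constant of at most $6\kappa$. Jensen's inequality and Hoeffding's lemma yield
$$E\exp(t\langle\omega_T,x\rangle)\le\exp(9\kappa^2t^2\|x\|_2^2/2).$$
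This extends to all $x$ because $\omega_T\perp\mathbf 1$.

Let $A$ have rows $\omega_{T_j}$. Put $\phi_n(l)=\sqrt{l\log(en/l)}$, which is increasing on $[1,n]$. Fix $k$ and $l$, and let $h=\phi_N(k)^2+\phi_n(l)^2$. There are at most $e^h$ submatrices of size $k\times l$. By the usual $1/4$-net bound, the operator norm of each is at most twice the maximum of its bilinear form over at most $9^{k+l}\le e^{3h}$ fixed pairs of unit vectors. Each of these values exceeds $3\kappa\sqrt{12h}$ with probability at most $e^{-6h}$.

Since $e^{-2h}\le(e^2nN)^{-2}$, a union bound over $k$ and $l$ shows that, with probability at least $1-1/(e^4nN)$,
$$\text{every }k\times l\text{ submatrix of }A\text{ has norm at most }21\kappa\big(\phi_N(k)+\phi_n(l)\big).$$
Work on this event, and let $A_{\mathcal J}$ consist of the rows in $\mathcal J$.

Split $x$ into blocks, where block $t\ge0$ contains the coordinates whose absolute values have ranks in $[2^t,2^{t+1})$. The blocks with $\phi_n(2^t)\le\phi_N(k)$, if any, together have $l$ coordinates with $\phi_n(l)\le\sqrt2\phi_N(k)$. They contribute $\lesssim\phi_N(k)\|x\|_2$ to $\|A_{\mathcal J}x\|_2$. Each other block contributes
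$$\lesssim\phi_n(2^t)2^{t/2}x^*_{2^t}\le2\sum_{2^{t-1}<i\le2^t}x_i^*\sqrt{\log(en/i)}.$$
Hence
$$\|A_{\mathcal J}x\|_2\lesssim\phi_N(k)\|x\|_2+\sum_ix_i^*\sqrt{\log(en/i)}.\tag{17}$$

Finally, let $l\le n$ be the smallest index with $\log(en/l)\le k$. Write $x=y+z$, where $y$ keeps the $l-1$ coordinates of largest absolute value. Then $\|A_{\mathcal J}y\|_2\le\kappa\sqrt k\|y\|_1\le\kappa\sqrt k\,n\|x\|_{(k)}$. Since $z_i^*\le\min\{x_l^*,x_i^*\}$, (11) gives
$$\sum_iz_i^*\sqrt{\log(en/i)}\le lx_l^*\sqrt{2\log(en/l)}+\sum_{i>l}x_i^*\sqrt{\log(en/i)}\le\sqrt{2k}\,n\|x\|_{(k)}.$$
Apply (17) to $z$, add the bound for $y$, and divide by $\sqrt k$. ■
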